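\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linktocpage]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ed}{\mathsf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Qloc}{Q_{\mathrm{loc}}}
\newcommand{\Qcoh}{Q_{\mathrm{coh}}}
\newcommand{\gd}{\mathrm{good}}
\newcommand{\bd}{\mathrm{bad}}

\title{Beyond the quantum Hamming bound:\\
the cost of unknown error locations for approximate codes}
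\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how much rate an approximate quantum code loses because its decoder is not told where the errors are. Against an adversary who adaptively chooses and corrupts a fraction $p<1/2$ of $n$ qudits of dimension $q$, the optimal rate as $n\to\infty$ is
\[
\max\{0,\ (1-2p)\ln q-\Theta(h(2p))\}
\]
nats per qudit, where $h$ is the binary entropy and the constants are universal. The quantum Hamming bound charges $h(p)$ instead, which does not vanish as $p\to1/2$. In particular, a fraction $1/2-\gamma$ of such errors can be corrected at positive rate with $q=\mathrm{poly}(1/\gamma)$, whereas the Hamming bound requires $q=2^{\Omega(1/\gamma)}$.

When $(1-2p)\ln q\ge1$, we prove the same formula for arbitrary superpositions of errors on different sets of qudits. This disproves the conjecture of Ma, Tan, and Wright~\cite{MTW25} that Haar random codes are optimal, by an essentially maximal margin. Our codes are random, and we do not give efficient algorithms for them.
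\end{abstract}

\tableofcontents

\section{Introduction}

By the no-cloning theorem, no quantum code can recover from the loss of half of its qudits. An exact code which is not told the error locations cannot even handle a quarter of them. Approximate quantum error-correcting codes (AQECs), introduced by Leung, Nielsen, Chuang, and Yamamoto~\cite{LNCY97}, escape this second limit. Cr\'epeau, Gottesman, and Smith~\cite{CGS05} and Bergamaschi, Golowich, and Gunn~\cite{BGG24} showed that over large alphabets they correct almost as many errors as erasures. This raises a basic quantitative question: how much does it cost not to know the locations?

If a fraction $p$ of the qudits is erased, the best rate is $(1-2p)\ln q$ nats per qudit. Ma, Tan, and Wright~\cite{MTW25} showed that when the locations are unknown, a Haar random code achieves every rate below the quantum Hamming bound
\begin{equation}\label{eq:hamming}
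\ln q-p\ln(q^2-1)-h(p)=(1-2p)\ln q-h(p)+O(q^{-2}).
\end{equation}
The loss $h(p)$ is the entropy of the error locations. They conjectured that no AQEC does better, even by using degeneracy. For exact codes the Hamming bound has since been proved in every local dimension~\cite{ZC26a,ZC26b}.

We show that the true loss is of order $h(2p)$. This holds for all $q$ and $p$ against an adversary who picks a set of qudits, possibly adaptively, and acts on it arbitrarily. It also holds against the stronger adversary of~\cite{MTW25}, who may superpose different sets, provided that $(1-2p)\ln q\ge1$.

When $p$ is bounded away from $1/2$, the quantities $h(p)$ and $h(2p)$ are comparable, so the loss of a Haar random code is optimal up to a constant factor. Near the no-cloning limit they behave differently. The locations carry almost one bit of entropy per qudit, yet the cost of not knowing them tends to zero. As a result, against the first adversary, the largest correctable fraction of errors is $1/2-q^{-\Theta(1)}$. The Hamming bound predicts $1/2-\Theta(1/\ln q)$.

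Our codes are Haar random subspaces of a smaller ambient space, spanned by the solutions of a sparse constraint satisfaction problem. The constraints reveal the error locations to the decoder. They remove far more entropy than the code carries, but they remove almost equal amounts from the corrupted and the uncorrupted qudits, and the rate pays only for the difference.

We leave open whether polynomial alphabets suffice against superpositions of sets. We also do not determine the optimal constants, or whether our parameters can be achieved efficiently.

\subsection{Approximate quantum error correction}

We use the definition of an AQEC from~\cite{MTW25}.

\begin{definition}[AQEC]
Let $\cE$ be a set of operators on $(\C^q)^{\otimes n}$. An isometry $V:\C^K\to(\C^q)^{\otimes n}$ \emph{corrects $\cE$ with disturbance $\epsilon$} if there is a channel $\mathsf{Dec}$ such that
\[
\tfrac12\|\mathsf{Dec}\circ\cN\circ\mathsf{Enc}-\mathrm{id}\|_\diamond\le\epsilon
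\]
for every channel $\cN$ that has a Kraus representation with all operators in $\cE$. Here $\mathsf{Enc}(\rho)=V\rho V^\dagger$.
\end{definition}

The noise may depend on the code, and the encoder and decoder share no key.

\begin{definition}[Local and coherent errors]
Let $\cL_t$ be the set of operators which act as the identity outside some set of at most $t$ qudits, and let $\cE_t=\operatorname{span}\cL_t$. We call these \emph{local errors} and \emph{coherent errors}, respectively.
\end{definition}

Local errors cover any adversary who seizes at most $t$ qudits one after another, using measurements on those she holds to choose the next, and then applies an arbitrary channel to them. Coherent errors are the span of the Pauli operators of weight at most $t$, as in~\cite{MTW25}. An exact code corrects $\cL_t$ if and only if it corrects $\cE_t$. For an approximate code this is not automatic, since small inaccuracies can add up in a superposition.

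\begin{definition}[Adversarial capacity]
For $q\ge2$ and $0<p<1/2$, let $\Qloc(q,p)$ be the supremum of $\liminf_n\frac1n\ln K_n$ over all sequences of codes of length $n$ and dimension $K_n$ which correct $\cL_{\lfloor pn\rfloor}$ with disturbance tending to $0$. Define $\Qcoh(q,p)$ in the same way using $\cE_{\lfloor pn\rfloor}$.
\end{definition}

In this notation, the main result of~\cite{MTW25} and~\eqref{eq:hamming} give
\begin{equation}\label{eq:mtw}
\Qloc(q,p)\ge\Qcoh(q,p)\ge(1-2p)\ln q-h(p).
\end{equation}

\subsection{Our contributions}

\subsubsection{Main results}

\begin{theorem}[The cost of unknown locations]\label{thm:main}
There are universal constants $0<c<C$ such that for all $q\ge2$ and $0<p<1/2$,
\[
\big[(1-2p)\ln q-C\,h(2p)\big]_+\ \le\ \Qloc(q,p)\ \le\ \big[(1-2p)\ln q-c\,h(2p)\big]_+ .
\]
The upper bound also holds for $\Qcoh(q,p)$. The lower bound holds for $\Qcoh(q,p)$ whenever $(1-2p)\ln q\ge1$.
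\end{theorem}

The theorem combines a construction with a converse.

\begin{theorem}[Construction]\label{thm:code}
There are universal constants $\theta_0,C_0>0$ with the following property. Fix $0<\theta\le\theta_0$ and an integer $q\ge\theta^{-2C_0}$, and put
\[
t=\lfloor(1-\theta)n/2\rfloor,\qquad K=\big\lfloor(\theta^{C_0}q)^{\theta n}\big\rfloor .
\]
For all large $n$ there is a set $\cC\subseteq[q]^n$ such that, with probability $1-o(1)$, a Haar random isometry from $\C^K$ into $\operatorname{span}\{\ket x:x\in\cC\}$ corrects $\cL_t$ with disturbance at most $4e^{-\theta n/2}$. If $\theta\ln q\ge1$, the same holds for $\cE_t$.
\end{theorem}

\begin{theorem}[Converse]\label{thm:converse}
Let $q\ge2$, $0<p<1/2$, and $\theta=1-2p$. Then
\[
\Qloc(q,p)\le
\begin{cases}
\theta\ln q-\min\big\{\frac{\sqrt p}{96},\ \frac p8\ln\frac1p\big\}&\text{if }p\le1/3,\\[3pt]
\big[\theta\ln q-\frac\theta2\ln\frac1{2\theta}\big]_+&\text{if }p>1/3.
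\end{cases}
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=1-2p$, so that $h(2p)=h(\theta)$. In each case of Theorem~\ref{thm:converse} the subtracted term is $\Omega(h(2p))$, which gives the upper bound. If $\theta>\theta_0$, then $h(p)=O(h(2p))$ and the lower bound follows from~\eqref{eq:mtw}. Suppose $\theta\le\theta_0$, and take $C\ge2C_0$. Since $h(\theta)\ge\theta\ln(1/\theta)$, the lower bound is zero when $q<\theta^{-2C_0}$, and otherwise it follows from Theorem~\ref{thm:code}.
\end{proof}

\subsubsection{Consequences of our results}

\begin{corollary}\label{cor:main}
The following hold, with universal implied constants.
\begin{enumerate}
\item (Threshold for local errors.) Let $p^*(q)=\sup\{p:\Qloc(q,p)>0\}$. Then $1/2-p^*(q)=q^{-\Theta(1)}$.
\item (Alphabet size for local errors.) Let $R,\gamma>0$ with $R+\gamma<1$. The least $q$ for which $\Qloc\big(q,\frac12(1-R-\gamma)\big)>R\ln q$ satisfies
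\[
\ln q=\Theta\big(1+h(R+\gamma)/\gamma\big).
\]
\item (Violation of the Hamming bound for coherent errors.) For every $\epsilon>0$ there are $q$ and $p<1/2$ such that, for all large $n$, some code of dimension $K$ corrects $\cE_{\lfloor pn\rfloor}$ with exponentially small disturbance and satisfies
\[
Km\ge2^{(1-\epsilon)n}\,q^n,\qquad\text{where } m=\dim\cE_{\lfloor pn\rfloor}.
\]
For fixed $q$ and $p<1/2$, every sequence of such codes with vanishing disturbance has $Km\le2^{n+o(n)}q^n$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:code}, the capacity is positive at $1-2p=q^{-1/(2C_0)}$ when $q$ is large. By Theorem~\ref{thm:converse}, it vanishes when $1-2p\le1/(2q^2)$. Together with~\eqref{eq:mtw} for small $q$, this gives the first item. The second is Theorem~\ref{thm:main} with $1-2p=R+\gamma$.

For the third, apply Theorem~\ref{thm:code} with $\theta$ small and $q=\lceil e^{1/\theta}\rceil$. Since $m\ge\binom nt(q^2-1)^t$,
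\[
\tfrac1n\ln(Km/q^n)\ge h(p)+p\ln(1-q^{-2})-C_0\theta\ln(1/\theta)-o(1).
\]
Apart from the $o(1)$ term, the right side tends to $\ln2$ as $\theta\to0$. Conversely, $m\le2^nq^{2pn}$, and the proof of Theorem~\ref{thm:converse} gives $K\le q^{(1-2p)n+o(n)}$.
\end{proof}

For each fixed $R\in(0,1)$, the second item shows that the local dimension $2^{O(1/\gamma)}$ obtained in~\cite{MTW25} is optimal up to the constant in the exponent. For $R\le\gamma\le1/4$, it shows that the right answer for local errors is polynomial in $1/\gamma$.

\subsection{Related work}

\paragraph{Approximate quantum error correction.}
The codes of~\cite{CGS05} correct $\lfloor(n-1)/2\rfloor$ errors using qudits whose dimension grows with $n$. Constant alphabets of size $2^{\mathrm{poly}(1/\gamma)}$, with efficient algorithms, were obtained in~\cite{BGG24}, and~\cite{MTW25} reduced the size to $2^{O(1/\gamma)}$ without efficiency. Leung and Smith~\cite{LS08} had reached the rate~\eqref{eq:hamming} on qubits using a short secret key. Mamindlapally and Winter~\cite{MW23} proved a Singleton bound for approximate codes, which gives the leading term $(1-2p)\ln q$. Elimelech, Albert, and Barg~\cite{EAB26} develop a general theory of approximate correction for sets of errors. Our decoder, which inverts the isometric part of a Gaussian matrix, follows~\cite{MTW25}.

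\paragraph{Robust secret sharing.}
Letting shares check one another goes back to Rabin and Ben-Or~\cite{RB89}. Bishop, Pastro, Rajaraman, and Wichs~\cite{BPRW16} showed that for classical secrets a sparse, hidden graph of checks suffices, and their scheme inspired our constraints. In the quantum setting the checks themselves leak information that must be paid for. We use constraints for which this payment almost cancels for \emph{every} corrupted set.

\paragraph{The depolarizing channel.}
Degenerate codes are known to exceed~\eqref{eq:hamming} against independent noise~\cite{DSS98}, but this gives no guarantee against an adversary who knows the code. Our converse is an upper bound on the quantum capacity of the qudit depolarizing channel. It combines the telescoping argument behind the side-channel bound of Smith, Smolin, and Winter~\cite{SSW08} with Frenkel's integral formula for relative entropy~\cite{Fre23,HT24}. See~\cite{FKG20} for earlier upper bounds in every dimension, and~\cite{Low26a,Low26b} for recent exact results at low noise.

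\subsection{Notation}

Logarithms are natural, $h(x)=-x\ln x-(1-x)\ln(1-x)$, and $[x]_+=\max\{x,0\}$. We write $x_S$ for the restriction of a string to $S\subseteq[n]$, and $S^c=[n]\setminus S$. The expression $A=e^{\pm r}B$ means $e^{-r}B\le A\le e^rB$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A standard complex Gaussian $g$ has $\E|g|^2=1$.

In Sections~\ref{sec:set} and~\ref{sec:code}, the parameters $\theta,q,t,K$ are those of Theorem~\ref{thm:code}, $n$ is large, and
\[
r=n-2t\in[\theta n,\theta n+2),\qquad L=\ln(1/\theta),\qquad D=200L .
\]
The constants in $O(\cdot)$ are absolute and do not depend on $C_0$ or $\theta_0$. We take $C_0$ large and $\theta_0$ small in terms of them, so that $q\ge e^{2C_0L}$ dominates each factor $e^{O(L)}$ that occurs. We often use
\begin{equation}\label{eq:binom}
\binom n{\le j}\le\theta^{-j}(1+\theta)^n\le e^{jL+r}.
\end{equation}

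\section{Conflict-free strings reveal the error locations}\label{sec:set}

This section is classical. We construct $\cC$, show that corrupting a random element leaves few candidates for the corrupted set, and show that low-degree functions cannot concentrate on a small part of $\cC$.

\subsection{The construction}

Let $d$ be the least even integer with $d\ge144/\theta$, and put $\beta=D/d$. By Friedman's theorem~\cite{Fri08}, for all large $n$ there is a simple $d$-regular graph on $[n]$ whose nontrivial eigenvalues have absolute value at most $3\sqrt d$. Fix one. Write $\ed(S)$ for the number of edges inside $S$, and $\ed(A,B)$ for the number between disjoint sets $A$ and $B$. The expander mixing lemma gives $\ed(A,B)\ge d|A||B|/n-3\sqrt{d|A||B|}$. Hence
\begin{equation}\label{eq:mixing}
\ed(A,B)\ge dk/8\qquad\text{if }|A||B|\ge kn/4\text{ and }k\ge\theta n .
\end{equation}

A \emph{label} at a vertex $i$ is a pair $(i,\alpha)$ with $\alpha\in[q]$. We will declare some pairs of labels at adjacent vertices to be in \emph{conflict}.

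\begin{lemma}[Pseudorandom conflicts]\label{lem:conflict}
The conflicts can be chosen so that the following holds. For every vertex $i$ and every set $J$ of at most $3d$ labels at neighbors of $i$, the number of labels at $i$ which conflict with no member of $J$ is $e^{\pm\theta}\,q\,e^{-\beta|J|}$. This remains true if any one or two labels at $i$ are excluded from the count.
\end{lemma}

\begin{proof}
Orient the edges arbitrarily and color them properly with $2d$ colors. For each color, mark each entry of a $q\times q$ array independently with probability $1-e^{-\beta}$. On an edge from $i$ to $j$, let $(i,\alpha)$ and $(j,\alpha')$ conflict if entry $(\alpha,\alpha')$ is marked in the array of its color.

The edges at $i$ have distinct colors, so the count in the lemma is binomial with parameters $q$ and $e^{-\beta|J|}\ge e^{-3D}$. It differs from its mean by more than a fraction $\theta/3$ with probability at most $2\exp(-\theta^2qe^{-3D}/27)$. The count depends on $(i,J)$ only through at most $3d$ triples consisting of a color, an orientation, and a symbol. There are thus at most $(5dq)^{3d}$ different counts, regardless of $n$, and a union bound succeeds because $q\ge\theta^{-2C_0}$. Excluding two labels changes a count by at most a fraction $2e^{3D}/q\le\theta/6$ of its mean.
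\end{proof}

The labels of a string $x$ are the pairs $(i,x_i)$. Let $\cC$ be the set of $x\in[q]^n$ in which no two labels conflict. For $a\in[q]^S$, define the \emph{fiber} $\cC_{S,a}=\{x\in\cC:x_S=a\}$.

We count strings by assigning their coordinates one at a time and applying Lemma~\ref{lem:conflict} at each step. Each coordinate contributes a factor $q$, and each pair of labels at adjacent vertices that must not conflict contributes a factor $e^{-\beta}$. The total error is a factor $e^{\pm r}$. In particular, every nonempty fiber has size
\begin{equation}\label{eq:fiber}
|\cC_{S,a}|=e^{\pm r}Z(S),\qquad\text{where}\quad Z(S)=q^{n-|S|}\,e^{-\beta(\ed([n])-\ed(S))}.
\end{equation}
Regularity gives $\ed(S^c)-\ed(S)=\frac d2(n-2|S|)$. Therefore
\begin{equation}\label{eq:balance}
\frac{Z(S^c)}{Z(S)}=\Big(\frac{e^{D/2}}q\Big)^{n-2|S|},
\qquad\text{and also}\qquad
Z(T)\le Z(S)\Big(\frac{e^D}q\Big)^{|T\setminus S|}\quad\text{for }S\subseteq T .
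\end{equation}
The first identity is the cancellation described in the introduction. The constraints shrink the ambient space by a factor of about $e^{Dn/2}$, but for $|S|=t$ they change this ratio only by $e^{Dr/2}$.

\subsection{Corrupted strings have few covers}

A \emph{cover} of $y\in[q]^n$ is a set $T$ with $|T|\le t$ such that no two labels of $y_{T^c}$ conflict. Let $\cov(y)$ be the number of covers. If $y$ differs from an element of $\cC$ on a set of size at most $t$, then that set is a cover.

\begin{lemma}\label{lem:cover}
Let $|S|=t-s$ with $s\ge0$. Let $a,b\in[q]^S$ differ in every coordinate, with $\cC_{S,a}$ nonempty. Draw $x$ uniformly from $\cC_{S,a}$ and put $y=(b,x_{S^c})$. Then
\[
\Pr[\cov(y)>\lambda]\le\lambda^{-4}\qqu ad\text{for all }\lambda\ge e^{4(r+s)L}.
\]
\end{lemma}

\begin{proof}
For a set $T$ with $|T|\le t$, put $A=S\setminus T$, $B=S^c\setminus T$, and $k(T)=\min\{|A|,|B|\}$. Since $|A|+|B|\ge n-t$,
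\[
|T\triangle S|=|A|+|S^c|-|B|\le2|A|+s,\qquad
|T\triangle S^c|=|B|+|S|-|A|\le2|B| .
\]
By~\eqref{eq:binom}, for every real $k\ge r+s$ the number of sets with $k(T)\le k$ is at most $2e^{(2k+s)L+r}\le e^{4kL}$.

Now fix $T$ with $k(T)=k\ge r$. The larger of $A$ and $B$ has size at least $n/4$, so $\ed(A,B)\ge dk/8$ by~\eqref{eq:mixing}. If $T$ is a cover, then the labels of $x_B$ do not conflict with those of $b_A$. These are $\ed(A,B)$ new requirements, because $b_j\ne a_j$. Counting as above, at most $e^rZ(S)e^{-\beta\ed(A,B)}$ elements of the fiber satisfy them. So $T$ is a cover with probability at most $e^{2r-25kL}$.

Write $\lambda=e^{4uL}$, where $u\ge r+s$. If $\cov(y)>\lambda$, then some cover has $k(T)>u$. This has probability at most
\[
\sum_{k>u}e^{4kL}\,e^{2r-25kL}\le\sum_{k>u}e^{-19kL}\le e^{-16uL}=\lambda^{-4}.\qedhere
\]
\end{proof}

\subsection{Low-degree functions are spread out}

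An adversary who changes only $t-s$ symbols can spend the rest of her budget on reading other symbols, possibly in superposition. This multiplies amplitudes by a function of \emph{degree at most $s$}, meaning a linear combination of functions that each depend on at most $s$ coordinates. The next lemma limits how strongly such a function can favor one string.

\begin{lemma}\label{lem:spread}
There is an absolute constant $C_1$ such that the following holds with $\Lambda_s=q^se^{C_1(r+s)L}$. If $f$ has degree at most $s$ and $x\in\cC_{S,a}$, then
\[
|f(x)|^2\le\frac{\Lambda_s}{|\cC_{S,a}|}\sum_{z\in\cC_{S,a}}|f(z)|^2 .
\]
\end{lemma}

\begin{proof}
We express $f(x)$ through values of $f$ at nearly uniform points of the fiber, by interpolating twice.

Let $\phi$ be a polynomial of degree at most $s$ on $\{0,1\}^U$, where $U\subseteq[n]$. The coefficient of the monomial indexed by $T'$ is $\sum_{T\subseteq T'}(-1)^{|T'\setminus T|}\phi(1_T)$. Summing the coefficients and applying Cauchy--Schwarz gives
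\begin{equation}\label{eq:interp}
|\phi(1_U)|^2\le B^2\sum_{T\subseteq U,\ |T|\le s}|\phi(1_T)|^2,\qquad B=2^s\binom n{\le s}.
\end{equation}

Call $w'\in[q]^U$ a \emph{partner} of $w\in\cC$ on $U$ if $w'_i\ne w_i$ for all $i\in U$, and no label of $w'$ conflicts with a label of $w'$ or of $w$. Replacing any set of coordinates of $w$ by those of $w'$ then gives an element of $\cC$. As a function of which coordinates are kept, $f$ is a polynomial of degree at most $s$, so~\eqref{eq:interp} applies to it. The number of partners is $e^{\pm r}P(U)$, where
\[
P(U)=q^{|U|}e^{-\beta\ed(U)-D|U|}.
\]
By Lemma~\ref{lem:conflict}, this estimate still holds if one more symbol is excluded at each vertex.

Take $U=S^c$, and let $x'$ be a uniformly random partner of $x$ on $U$. For $T\subseteq U$ with $|T|\le s$, put $U'=U\setminus T$. Let $w$ equal $x$ on $S\cup T$ and $x'$ on $U'$. Let $x''$ be uniform among the partners of $w$ on $U'$ that also differ from $x$ everywhere on $U'$. For $T'\subseteq U'$ with $|T'|\le s$, put $U''=U'\setminus T'$. Let $z^{T,T'}$ equal $x$ on $S\cup T$, equal $x'$ on $T'$, and equal $x''$ on $U''$. This string lies in $\cC_{S,a}$, and two applications of~\eqref{eq:interp} give
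\begin{equation}\label{eq:twice}
|f(x)|^2\le B^4\sum_{T,T'}\E\,|f(z^{T,T'})|^2 .
\end{equation}

Fix $T,T'$ and a possible value $z$ of $z^{T,T'}$. Each pair $(x',x'')$ has probability at most $e^{2r}/(P(U)P(U'))$. A pair which produces $z$ is determined by $x'_T$, $x''_{T'}$, and $x'_{U''}$. There are at most $q^{|T|+|T'|}$ choices for the first two. The string $x'_{U''}$ differs everywhere from both $x$ and $z$, and it has no conflicts with itself, with $x$, or with $z_{U''}$. The labels of $z_{U''}$ are distinct from those of $x$, so there are at most $e^rq^{|U''|}e^{-3\beta\ed(U'')-D|U''|}$ choices for it. Using $|U''|\ge|U|-2s$ and $\ed(U'')\ge\ed(U)-2sd$, we obtain
\[
\Pr[z^{T,T'}=z]\le e^{3r+8Ds}\,q^{-|U'|}\,e^{D|U|-\beta\ed(U)}
\le\frac{e^{3r+8Ds}\,q^s}{Z(S)} .
\]
The last step uses $\ed([n])-\ed(S)=d|U|-\ed(U)$. Substituting into~\eqref{eq:twice} and applying~\eqref{eq:binom} and~\eqref{eq:fiber} proves the lemma.
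\end{proof}

\section{Haar random subcodes of the conflict-free strings are AQECs}\label{sec:code}

We now prove Theorem~\ref{thm:code}. We split each error into a good part, whose output has few covers, and a small bad part. On a random subcode the good parts act like the errors of a nondegenerate code, and the bad parts remain small.

\subsection{Splitting the errors}

We restrict all errors to the span of $\cC$, so they are matrices with columns indexed by $x\in\cC$ and rows indexed by $y\in[q]^n$. Let $\cF$ be the span of the matrices
\begin{equation}\label{eq:basis}
F_{S,a,b,f}=\sum_{x\in\cC_{S,a}}f(x)\,\ket{b,x_{S^c}}\bra x ,
\end{equation}
where $|S|=t-s\le t$, the strings $a,b\in[q]^S$ differ in every coordinate, and $f$ has degree at most $s$. A matrix unit on a set of at most $t$ qudits has this form, with $f$ an indicator function. Hence $\cF$ contains the restriction of every operator in $\cE_t$.

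Different triples $(S,a,b)$ occupy disjoint sets of matrix entries. For each triple, let $f$ range over an orthonormal basis of the functions of degree at most $s$ on $\cC_{S,a}$, with respect to counting measure. This gives a basis $\{F_i\}$ of $\cF$ which is orthonormal in the Frobenius inner product. By Lemma~\ref{lem:spread} and~\eqref{eq:fiber},
\begin{equation}\label{eq:leverage}
\sum_f|f(x)|^2\le\ell_S:=e^r\Lambda_s/Z(S)\qquad\text{for all }x\in\cC_{S,a}.
\end{equation}
Since $n-2|S|=r+2s$, the identity in~\eqref{eq:balance} gives
\begin{equation}\label{eq:muS}
\mu_S:=e^rZ(S^c)\,\ell_S\le\kappa^{r+s},\qquad\text{where }\kappa=e^{C_2L}/q
\end{equation}
for an absolute constant $C_2$.

Call an entry $(y,x)$ at Hamming distance $t-s$ \emph{good} if
\[
\cov(y)\le\lambda_s:=\Lambda_s^{1/4}e^{4(r+s)L},
\]
and \emph{bad} otherwise. For $E\in\cF$, write $E=E^\gd+E^\bd$ for the corresponding entrywise decomposition.

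\begin{lemma}\label{lem:split}
The following bounds hold.
\begin{enumerate}
\item For all $E\in\cF$, we have $\|E^\bd\|_F\le e^{-r}\|E\|_F$ and $\|E^\bd\|\le q^{-n/6}\|E\|_F$.
\item $\big\|\sum_iF_i^\gd(F_i^\gd)^\dagger\big\|\le q^{-r}e^{O(rL)}$.
\item For all vectors $u_j,v_i\in\C^\cC$ with $\sum_j\|u_j\|^2=\sum_i\|v_i\|^2=1$,
\[
\Big|\sum_{i,j}\big\langle F_j^\gd v_i,\ F_i^\gd u_j\big\rangle\Big|\le q^{-r}e^{O(rL)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item 1.} Fix $(S,a,b)$. By Lemma~\ref{lem:cover}, the fraction of $x\in\cC_{S,a}$ that give bad entries is at most $\lambda_s^{-4}\le e^{-2r}/\Lambda_s$. By Lemma~\ref{lem:spread}, these $x$ carry at most a fraction $e^{-2r}$ of $\sum_x|f(x)|^2$. Summing over the triples gives the first bound.

For the second, write $E=\sum_SE_S$ according to the set on which $x$ and $y$ differ. The matrix $E_S^\bd$ is block diagonal, with one block for each value of $x_{S^c}=y_{S^c}$. A block contains at most one entry from each triple $(S,a,b)$, so by~\eqref{eq:leverage} its squared Frobenius norm is at most $\ell_S\|E_S\|_F^2$. The triangle inequality and Cauchy--Schwarz give $\|E^\bd\|^2\le(\sum_S\ell_S)\|E\|_F^2$. Finally, $\ell_S\le q^{-(n-t)}e^{O(nL)}$, so $\sum_S\ell_S\le q^{-n/3}$.

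\emph{Item 2.} Each $F_i$ has at most one nonzero entry in each row and column, so the matrix in question is diagonal. Consider its entry at $y$. For a given $S$, at most $e^rZ(S^c)$ elements of $\cC$ differ from $y$ exactly on $S$, and together they contribute at most $\mu_S$. If a set of size $t-s$ contributes, then it is a cover of $y$, and $\cov(y)\le\lambda_s$. The entry is therefore at most
\[
\sum_{s\ge0}\lambda_s\kappa^{r+s}\le q^{-r}e^{O(rL)}\sum_{s\ge0}\big(e^{O(L)}q^{-3/4}\big)^s\le q^{-r}e^{O(rL)} .
\]

\emph{Item 3.} Consider the terms in which $i$ belongs to the set $S$ and $j$ belongs to the set $S'$, where $|S|=t-s$ and $|S'|=t-s'$. Their sum is at most, in absolute value,
\[
\sum_{y,x,x',f,f'}|f(x)\,u_j(x)|\cdot|f'(x')\,v_i(x')| .
\]
Here $x,x'\in\cC$ differ from $y$ exactly on $S$ and $S'$ respectively, $i=(S,x_S,y_S,f)$, and $j=(S',x'_{S'},y_{S'},f')$.

We apply Cauchy--Schwarz to the two displayed factors. Once $j$ and $x$ are fixed, $x'$ is determined on $S'\cup S^c$, and $x'$ determines $y$. By~\eqref{eq:balance}, the number of choices for $x'$ is at most
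\[
e^rZ(S'\cup S^c)\le e^rZ(S^c)(e^D/q)^{|S\cap S'|}.
\]
Using~\eqref{eq:leverage} for the sum over $f$, we get
\[
\sum|f(x)u_j(x)|^2\le\mu_S\,(e^D/q)^{|S\cap S'|}\,\|u_{S'}\|^2,
\]
where $\|u_{S'}\|^2$ is the sum of $\|u_j\|^2$ over the indices $j$ belonging to $S'$. The other factor is symmetric. The terms under consideration thus contribute at most $w_{S,S'}\|v_S\|\|u_{S'}\|$, where
\[
w_{S,S'}=\kappa^{r+(s+s')/2}\,(e^D/q)^{|S\cap S'|}.
\]
The matrix $(w_{S,S'})$ is symmetric and nonnegative, so its norm is at most its largest row sum. If $|S\cap S'|=k$, then $|S'\triangle S^c|=2k+r+s+s'$. By~\eqref{eq:binom}, each row sum is at most
\[
\sum_{k,s'\ge0}e^{(2k+r+s+s')L+r}\,\kappa^{r+(s+s')/2}\,(e^D/q)^k\le q^{-r}e^{O(rL)} .\qedhere
\]
\end{proof}

\subsection{Matrix concentration inequalities}

Let $g_a$ be independent standard complex Gaussians. The matrix Khintchine inequality~\cite[Theorem~4.1.1]{Tro15} states that for $d_1\times d_2$ matrices $A_a$,
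\begin{equation}\label{eq:nck}
\E\Big\|\sum_ag_aA_a\Big\|\le\sqrt{2\ln(d_1+d_2)}\;\max\Big\{\Big\|\sum_aA_a^\dagger A_a\Big\|,\ \Big\|\sum_aA_aA_a^\dagger\Big\|\Big\}^{1/2}.
\end{equation}
We also use Gaussian concentration: a $\sigma$-Lipschitz function of $(g_a)$ exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/\sigma^2}$. The next lemma is a standard iteration of~\eqref{eq:nck}, in the manner of Haagerup and Pisier~\cite{HP93}.

\begin{lemma}\label{lem:chaos}
Let $Y=\sum_ag_aA_a$, where the number of terms and the dimensions are at most $N_0\ge2$. Suppose that
\[
\Big\|\sum_aA_a^\dagger A_a\Big\|\le1,\qquad
\Big\|\sum_aA_aA_a^\dagger\Big\|\le\mu\le1,\qquad
\Big\|\sum_{a,b}\ket a\bra b\otimes A_b^\dagger A_a\Big\|\le w .
\]
Then $\E\|Y^\dagger Y-\E Y^\dagger Y\|\le O(\ln N_0)\,(\sqrt\mu+w)$.
\end{lemma}

\begin{proof}
Let $Y'$ be an independent copy of $Y$. The matrices $Y_\pm=(Y\pm Y')/\sqrt2$ are also independent copies, and $Y^\dagger Y-Y'^\dagger Y'=Y_+^\dagger Y_-+Y_-^\dagger Y_+$. By Jensen's inequality, it suffices to bound $2\,\E\|Y^\dagger Y'\|$. Conditioning on $Y$ and applying~\eqref{eq:nck} gives
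\[
\E\|Y^\dagger Y'\|\le O(\sqrt{\ln N_0})\big(\sqrt\mu\,\E\|Y\|+\E\|H\|\big),\qquad H=\sum_a\ket a\otimes Y^\dagger A_a .
\]
By~\eqref{eq:nck}, $\E\|Y\|=O(\sqrt{\ln N_0})$. Also $H=\sum_b\overline{g_b}H_b$ with $H_b=\sum_a\ket a\otimes A_b^\dagger A_a$. The hypotheses give $\|\sum_bH_b^\dagger H_b\|\le\mu$ and $\|\sum_bH_bH_b^\dagger\|\le w^2$. One more application of~\eqref{eq:nck} bounds $\E\|H\|$ by $O(\sqrt{\ln N_0})(\sqrt\mu+w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:code}}

Put $M=|\cC|$ and $\delta=e^{-r/2}$. By~\eqref{eq:fiber}, $M\ge q^{3n/4}$. Also $K\le q^{n/4}$ and $K\le q^re^{-C_0rL}$. Let $G$ be an $M\times K$ matrix of independent standard complex Gaussians. Then
\[
V=GP/\sqrt M,\qquad\text{where }P=(G^\dagger G/M)^{-1/2},
\]
is a Haar random isometry into the span of $\cC$. Since $\E\|G^\dagger G/M-I\|_F^2=K^2/M=o(\delta^2)$, we have $\|P-I\|\le\delta$ with probability $1-o(1)$.

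\paragraph{The good parts are nearly nondegenerate.}
Define $Y$ by $Y(\ket i\otimes\psi)=F_i^\gd G\psi$. Then $Y=\sum_{x,k}G_{xk}A_{x,k}$, where $A_{x,k}=\sum_iF_i^\gd\ket x\bra{i,k}$. We check the three hypotheses of Lemma~\ref{lem:chaos} using the three items of Lemma~\ref{lem:split}.

First, $\E Y^\dagger Y=\sum A_{x,k}^\dagger A_{x,k}$ is the Gram matrix of the $F_i^\gd$, tensored with $I_K$. As $\|E^\gd\|_F^2=\|E\|_F^2-\|E^\bd\|_F^2$, it lies between $(1-e^{-2r})I$ and $I$. Second,
\[
\Big\|\sum A_{x,k}A_{x,k}^\dagger\Big\|=K\Big\|\sum_iF_i^\gd(F_i^\gd)^\dagger\Big\|\le e^{-2r}.
\]
Third, the remaining matrix in Lemma~\ref{lem:chaos} is the tensor product of the swap on $\C^K\otimes\C^K$ with the matrix whose entry in row $(x,j)$ and column $(x',i)$ is $\bra{x'}(F_j^\gd)^\dagger F_i^\gd\ket x$. Item 3 bounds its norm by $e^{-r}$.

All dimensions are $q^{O(n)}$, so $\E\|Y^\dagger Y-I\|\le O(n\ln q)\,e^{-r}=o(\delta)$. With probability $1-o(1)$, the isometry $\widehat Y=Y(Y^\dagger Y)^{-1/2}$ therefore exists and satisfies
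\begin{equation}\label{eq:good}
\|Y-\widehat Y\|\le\delta .
\end{equation}

\paragraph{The bad parts remain small.}
We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:bad}
\|E^\bd G\|\le\delta\,\|E\|_F
\end{equation}
holds simultaneously for all restrictions $E$ of operators in $\cL_t$, and for all $E\in\cF$ if $\theta\ln q\ge1$.

In the first case, consider for each set $T$ of size $t$ the subspace $\cF'\subseteq\cF$ of restrictions of operators acting on $T$. It has an orthonormal basis $\{F'_i\}$ consisting of the nonzero restrictions of matrix units on $T$, suitably normalized. The matrix $\sum_iF_i'^{\,\bd}(F_i'^{\,\bd})^\dagger$ is diagonal, with entries at most
\[
e^{2r}Z(T^c)/Z(T)\le\kappa^r\le e^{-2r}.
\]
In the second case, take the single subspace $\cF'=\cF$ with its basis $\{F_i\}$. The same matrix is again diagonal, now with entries at most
\[
\sum_S\mu_S\le2^n\kappa^{\theta n}=\exp\big(n(\ln2+C_2\theta L-\theta\ln q)\big)\le e^{-n/4}\le e^{-2r}.
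\]
This is the only place where we use the assumption $\theta\ln q\ge1$.

In either case, fix $\cF'$ and a unit vector $\psi\in\C^K$, and put $X_\psi=\sum_iF_i'^{\,\bd}G\psi\bra i$. The vector $G\psi$ is a standard Gaussian. We have just shown that $\|\E X_\psi X_\psi^\dagger\|\le e^{-2r}$, and item 1 of Lemma~\ref{lem:split} gives $\|\E X_\psi^\dagger X_\psi\|\le e^{-2r}$. So $\E\|X_\psi\|\le\delta/4$ by~\eqref{eq:nck}. Item 1 also shows that $\|X_\psi\|$ is a $q^{-n/6}$-Lipschitz function of $G\psi$. Hence
\[
\Pr\big[\|X_\psi\|>\delta/2\big]\le\exp(-\delta^2q^{n/3}/16).
\]
We take a union bound over at most $2^n$ subspaces, and over a $1/2$-net of at most $5^{2K}$ unit vectors $\psi$. This succeeds because $n+K=o(\delta^2q^{n/3})$. The norm of $E^\bd G$ is at most twice its largest value on the net, which proves~\eqref{eq:bad}.

\paragraph{The decoding channel.}
Fix $G$ for which all the bounds above hold. The decoder applies $\widehat Y^\dagger$ on the range of $\widehat Y$ and discards the register holding $\ket i$. On the orthogonal complement of that range, it outputs a fixed state.

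Let $E=\sum_ic_iF_i$ be the restriction of an allowed error, so that $\|c\|=\|E\|_F$. Then $\sqrt M\,EV=Y(c\otimes P)+E^\bd GP$. By~\eqref{eq:good} and~\eqref{eq:bad},
\[
\big\|\sqrt M\,EV-\widehat Y(c\otimes I)\big\|\le\big(\delta(1+\delta)+\delta+\delta(1+\delta)\big)\|c\|\le4\delta\|c\| .
\]
Now let a channel have allowed Kraus operators $E_l$, whose restrictions have coefficient vectors $c_l$. Trace preservation gives $\sum_l\|c_l\|^2=M$. Thus the two isometries
\[
\sum_lE_lV\otimes\ket l\qquad\text{and}\qquad\frac1{\sqrt M}\sum_l\widehat Y(c_l\otimes I)\otimes\ket l
\]
differ by at most $4\delta$ in operator norm. The first is a dilation of the encoding followed by the noise. The second is a dilation of a channel which the decoder inverts exactly. Half the diamond distance between two channels is at most the distance between their dilations, so the disturbance is at most $4\delta\le4e^{-\theta n/2}$.\qed

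\section{No code avoids a loss of order \texorpdfstring{$h(2p)$}{h(2p)}}

We now prove Theorem~\ref{thm:converse}. In this section $q\ge2$ and $0<p<1/2$ are arbitrary, $\theta=1-2p$, and $\pi=I/q$. We write $S(\cdot)$ for the von Neumann entropy. Let $\cN_p(\rho)=(1-p)\rho+p\tr(\rho)\pi$ be the depolarizing channel.

\subsection{Reduction to one qudit}

For $p'<p$, the channel $\cN_{p'}^{\otimes n}$ is within $o(1)$ in diamond norm of a channel with Kraus operators in $\cL_{\lfloor pn\rfloor}$. So a sequence of codes with vanishing disturbance also transmits a maximally entangled state through $\cN_{p'}^{\otimes n}$ with vanishing error. By data processing and continuity of entropy, $\ln K\le I(R\rangle B^n)+o(n)$, where $R$ is the reference system and $B^n$ is the channel output. The bounds we will prove are continuous within each of the ranges $p\le1/3$ and $p>1/3$, so we may let $p'$ increase to $p$. It therefore suffices to bound $I(R\rangle B^n)/n$ for $\cN_p^{\otimes n}$ applied to an arbitrary pure state on $RA^n$.

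Dilate each use of the channel to an isometry $A_i\to B_iE_i$. Put $W_i=B_{<i}E_{>i}$ and $W_i'=E_{<i}B_{>i}$. Telescoping gives
\[
2I(R\rangle B^n)=I(R:B^n)-I(R:E^n)=\sum_i\big[I(R:B_i|W_i)-I(R:E_i|W_i)\big].
\]
Fix $i$ and drop it from the notation. Before the $i$th channel acts, the state $\rho$ on $RAWW'$ is pure. By the chain rule and purity,
\[
I(R:E|W)=I(R:A|W)-I(R:B|W'),\qquad I(R:A|W)=I(R:A|W') .
\]
It thus suffices to bound, for every such pure state,
\[
\Phi:=\tfrac12\big[I(R:B|W)+I(R:B|W')-I(R:A|W)\big].
\]

\subsection{An integral representation}

Frenkel's formula~\cite{Fre23}, in the form given in~\cite{HT24} and after a change of variable, states that
\begin{equation}\label{eq:frenkel}
\mathrm D(\rho\|\sigma)=\int_0^\infty\big(\tr(\rho-u\sigma)_+-[1-u]_+\big)\,\frac{du}u
\end{equation}
for density matrices $\rho$ and $\sigma$, where $X_+$ is the positive part of $X$. For a system $X$, define
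\[
\tau_X(u)=\tr(\rho_{AX}-u\,\pi\otimes\rho_X)_+-[1-u]_+ .
\]
Then $0\le\tau_X\le1$. Also $\tau_X(u)=0$ for $u\ge q^2$, since $\rho_{AX}\preceq q^2\,\pi\otimes\rho_X$. By~\eqref{eq:frenkel},
\[
\ln q-S(A|X)=\int_0^\infty\tau_X(u)\,\frac{du}u,\qquad
\ln q-S(B|X)=\int_0^\infty\tau_X(u)\,\frac{(1-p)^2\,du}{p+(1-p)u}.
\]
For the second identity, apply~\eqref{eq:frenkel} to $\rho_{BX}=(1-p)\rho_{AX}+p\,\pi\otimes\rho_X$. The integrand vanishes on $[0,p]$, and on $[p,\infty)$ we write the integration variable as $p+(1-p)u$.

By data processing, $\tau_{RW}\ge\tau_W$ and $\tau_{RW'}\ge\tau_{W'}$. So the function
\[
\Delta=\tfrac12\big(\tau_{RW}-\tau_W+\tau_{RW'}-\tau_{W'}\big)
\]
takes values in $[0,1]$ and vanishes beyond $q^2$. The identities above give $I(R:A|W)=\int_0^{q^2}\Delta(u)\,du/u$ and
\begin{equation}\label{eq:phi}
\Phi=\int_0^{q^2}\Delta(u)\left(\frac\theta{2u}-\frac{p(1-p)}{u\,(p+(1-p)u)}\right)du .
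\end{equation}

\subsection{Proof of Theorem~\ref{thm:converse}}

Suppose first that $p>1/3$. The bracket in~\eqref{eq:phi} is at most $\theta/(2u)$, and it is nonpositive for $u\le p/(\theta(1-p))$. This range includes all $u\le1/(2\theta)$. Hence $\Phi\le\frac\theta2\big[\ln(2\theta q^2)\big]_+$, which is the claimed bound.

Now suppose that $p\le1/3$. Put
\[
\eta=\mathrm D(\rho_{AW}\|\pi\otimes\rho_W)+\mathrm D(\rho_{AW'}\|\pi\otimes\rho_{W'}).
\]
By purity, $I(R:A|W)=S(A|W)+S(A|W')=2\ln q-\eta$. So~\eqref{eq:phi} becomes
\begin{equation}\label{eq:loss}
\theta\ln q-\Phi=\frac{\theta\eta}2+\int_0^{q^2}\Delta(u)\,\frac{p(1-p)}{u\,(p+(1-p)u)}\,du .
\end{equation}
If $\eta\ge\sqrt p/16$, the first term is at least $\sqrt p/96$ and we are done. Assume instead that $\eta<\sqrt p/16$. For $u\le1$ we have $\tau_X(u)=\tr(u\,\pi\otimes\rho_X-\rho_{AX})_+$, so Pinsker's inequality gives
\[
\tau_W(u)\le u\,\tr(\pi\otimes\rho_W-\rho_{AW})_+\le u\sqrt{\eta/2}\le u/4 .
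\]
The squared fidelity between $\rho_{AW'}$ and $\pi\otimes\rho_{W'}$ is at least $e^{-\eta}\ge1-\eta$. By Uhlmann's theorem, some channel on $RW$ outputs a qudit which, together with $A$, passes the test for a fixed maximally entangled state with probability at least $1-\eta$. On $\pi\otimes\rho_{RW}$, the same test passes with probability $1/q^2\le1/4$. Evaluating $u\,\pi\otimes\rho_{RW}-\rho_{ARW}$ on the rejecting outcome gives $\tau_{RW}(u)\ge3u/4-\eta$.

The same bounds hold with $W'$ in place of $W$, so $\Delta(u)\ge u/4$ on $[4\eta,1]$. The integral in~\eqref{eq:loss} is therefore at least
\[
\frac14\int_{4\eta}^1\frac{p(1-p)}{p+(1-p)u}\,du\ \ge\ \frac p4\ln\frac1{p+4\eta}\ \ge\ \frac p8\ln\frac1p ,
\]
because $p+4\eta\le p+\sqrt p/4\le\sqrt p$. This completes the proof.\qed

\end{document}
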